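\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\keep}{\textsc{Keep}}
\newcommand{\recenter}{\textsc{Recenter}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}

\title{Where Does Recentering Start to Help?\\
A Direct Proof of the Finite-Batch Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recentering a classifier on an unlabeled test batch removes a translation of the data but adds sampling error. In a Gaussian model, Jhawar and Wang proved that the two effects balance at a unique critical shift, equal to $\sqrt{(\mu^2+\sigma^2)/n}+O(n^{-3/2})$ for batch size $n$. Their proof expands the risk near zero, shows that the critical shift enters the range of the expansion, and inverts the resulting asymptotic equation. We prove the full theorem without these three operations. The first derivative of the risk is a Gaussian times a hyperbolic sine. Cancelling one factor bounds the critical shift from above, and cancelling the other bounds it from below, both through the same elementary comparison. The two bounds are explicit, hold for every batch size, and agree to the order the theorem requires.
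\end{abstract}

\section{Introduction}

Many test-time adaptation (TTA) methods replace statistics learned on source data with statistics of the current test batch \citep{schneider2020,nado2020}. This can undo a distribution shift. When the batch is small, however, the new statistics may be noisy enough that the frozen model does better.

\citet{jhawar2026} capture this trade-off in a one-dimensional model with two actions. \keep{} retains the source threshold, and \recenter{} moves it to the batch mean. Their main TTA result (their Theorem~3) says that the better action changes at exactly one shift size $\delta_c(n)$, and that $\delta_c(n)$ equals the standard error of the batch mean up to $O(n^{-3/2})$.

Existence and uniqueness come from monotonicity. The substance of the theorem is the location of $\delta_c(n)$, which is defined only through an equation between two risks. The original proof, the only one we know of, approximates both sides of that equation and then solves it asymptotically. This suggests a question:

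\begin{quote}
\emph{Can the critical shift be located without approximating either risk?}
\end{quote}

It can. Write $E_n$ for the error of the batch mean, and take $\sigma=1$. We show that
\begin{equation}
\label{eq:two}
\cosh(\mu\delta_c)\le \Ebb\cosh(\mu E_n)
\qquad\text{and}\qquad
e^{-\delta_c^2/2}\le \Ebb\,e^{-E_n^2/2}.
\end{equation}
Neither inequality contains a risk. The first bounds $\delta_c$ from above and the second bounds it from below.

This paper contributes:
\begin{itemize}[leftmargin=1.2em,itemsep=2pt,topsep=3pt]
\item \textbf{A simpler proof of the whole theorem.} We differentiate the risk once and apply one short lemma twice. The proof needs no expansion of the risk, no preliminary convergence of $\delta_c(n)$, and no asymptotic inversion.
\item \textbf{Bounds at every batch size.} The same lines place $\delta_c(n)$ in an explicit interval for all $n\ge1$ and all $\mu,\sigma>0$.
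\end{itemize}

The lemma is the classical comparison of quasi-arithmetic means \citep{hardy1934,pratt1964}, and we include its proof. Our contribution is to see that the Gaussian risk supplies its own two comparison functions, and that they are tight enough to give the theorem.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Data.}
We use the model of \citet{jhawar2026}. Fix $\mu,\sigma>0$ and a shift $\delta\in\mathbb{R}$. A target example is
\[
X=\delta+\mu Y+\varepsilon,
\]
where $Y$ is uniform on $\{-1,+1\}$ and $\varepsilon\sim\Normal(0,\sigma^2)$ is independent of $Y$. The batch consists of $n$ independent examples with their labels hidden. The error of its mean, and the variance of that error, are
\[
E_n=\bar X_n-\delta=\frac1n\sum_{i=1}^n(\mu Y_i+\varepsilon_i),
\qquad
s_n^2=\Ebb E_n^2=\frac{\mu^2+\sigma^2}{n}.
\]

\paragraph{Actions and risks.}
Each action predicts $+1$ above a threshold and $-1$ below it. Its risk is the probability of misclassifying a new, independent example. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. \keep{} has threshold $0$, so its risk is the even function
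\begin{equation}
\label{eq:keep}
R_K(\delta)=\frac12\left[\Phi\!\left(\frac{\delta-\mu}{\sigma}\right)+\Phi\!\left(\frac{-\delta-\mu}{\sigma}\right)\right].
\end{equation}
\recenter{} has threshold $\bar X_n$. Given the batch, it behaves like \keep{} under the shift $\delta-\bar X_n=-E_n$. Its risk is therefore
\begin{equation}
\label{eq:recenter}
R_R(n)=\Ebb\,R_K(|E_n|).
\end{equation}
Jhawar and Wang also write $R_R(n)$ as a binomial sum. We do not use that form; Appendix~\ref{app:binomial} checks that it is the same number.

\section{Where Is the Critical Shift?}
\label{sec:theory}

\subsection{The boundary lies between two explicit bounds}

\begin{theorem}[Finite-batch boundary]
\label{thm:main}
For each $n\ge1$, exactly one number $\delta_c(n)>0$ satisfies $R_K(\delta_c(n))=R_R(n)$, and
\begin{align*}
|\delta|<\delta_c(n)&\implies R_K(\delta)<R_R(n),\\
|\delta|>\delta_c(n)&\implies R_K(\delta)>R_R(n).
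\end{align*}
For each $n\ge1$ it obeys
\begin{equation}
\label{eq:bounds}
s_n^2-\frac{3s_n^4}{4\sigma^2}
\;\le\;\delta_c(n)^2\;\le\;
\frac{2\sigma^4}{\mu^2}\left[\exp\!\left(\frac{\mu^2s_n^2}{2\sigma^4}\right)-1\right].
\end{equation}
In particular, for fixed $\mu,\sigma$ and $n\to\infty$,
\begin{equation}
\label{eq:rate}
\delta_c(n)=\frac{\sqrt{\mu^2+\sigma^2}}{\sqrt n}+O(n^{-3/2})=\Theta(n^{-1/2}).
\end{equation}
\end{theorem}

Apart from the additional bounds \eqref{eq:bounds}, this is Theorem~3 of \citet{jhawar2026}. The proof is in Appendix~\ref{app:main}.

\paragraph{Simple meaning.}
Recentering pays once the shift exceeds about one standard error of the batch mean, and \eqref{eq:bounds} says how accurate that rule is for a given batch. For $\mu=2$ and $\sigma=1$, it gives $0.371<\delta_c(32)<0.429$ and $0.156<\delta_c(200)<0.161$.

\subsection{The risk can be traded for an easier function}

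\begin{lemma}[Classical comparison of means]
\label{lem:compare}
Let $f$ and $g$ be differentiable on $(0,\infty)$, with $g'>0$ and $f'/g'$ nondecreasing. Let $T$ be an almost surely positive random variable with $f(T)$ and $g(T)$ integrable. If $d>0$ satisfies $g(d)=\Ebb\,g(T)$, then $f(d)\le\Ebb f(T)$.
\end{lemma}

\paragraph{Simple meaning.}
An equation involving an inconvenient function $g$ gives an inequality involving a convenient function $f$. Only the ratio of their slopes has to be checked. When $g(t)=t$, this is Jensen's inequality. The proof is in Appendix~\ref{app:compare}.

\paragraph{Why these two functions.}
For $\sigma=1$, the slope of $R_K$ is a positive constant times
\[
e^{-t^2/2}\cdot\sinh(\mu t).
\]
The slope of $\cosh(\mu t)$ cancels the second factor, and the slope of $e^{-t^2/2}$ cancels the first. What remains is increasing in both cases, so the lemma gives \eqref{eq:two}. Both functions have a nonzero quadratic term and no odd terms, which explains why both inequalities end up comparing $\delta_c^2$ with $\Ebb E_n^2$.

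\section{Related Work and Positioning}
\label{sec:related}

\paragraph{The original proof.}
The model and the boundary theorem are due to \citet{jhawar2026}. Our proof shares with their Appendix~A.5 the identity \eqref{eq:recenter}, the monotonicity argument for a unique crossing, and the use of the second and fourth moments of $E_n$. The two proofs differ in how they locate the crossing. Theirs is correct, and it rests on three further steps:
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=3pt]
\item The risk is expanded as $R_K(t)=R_K(0)+c_2t^2+O(t^4)$ with $c_2>0$. Since $E_n$ is unbounded, averaging this expansion requires control of the remainder on the whole real line.
\item The limit $\delta_c(n)\to0$ is needed before the expansion says anything at the crossing.
\item The relation $c_2\delta_c^2+O(\delta_c^4)=c_2s_n^2+O(n^{-2})$ has the unknown inside its own error term. Solving it takes one pass to obtain $\delta_c^2=O(1/n)$ and another to obtain the stated precision.
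\end{enumerate}
Lemma~\ref{lem:compare} replaces all three. Our one additional input is a bound on $\Ebb\cosh(\mu E_n)$, and it comes from the same observation that bounds the fourth moment.

\paragraph{Comparison of means.}
A number of the form $g^{-1}(\Ebb\,g(T))$ is called a quasi-arithmetic mean, or a certainty equivalent in economics. Comparison theorems for such means appear in \citet[Chapter~III]{hardy1934}, \citet{mikusinski1948}, and \citet{pratt1964}. The derivative-ratio form in Lemma~\ref{lem:compare} is recorded in \citet[Section~2]{pasteczka2017}. Pratt studies certainty equivalents both by local expansion and by global comparison. In those terms, the original proof takes the first route and ours takes the second.

\paragraph{Gaussian inequalities.}
Bounding the even moments of a sum of random signs by Gaussian moments is the standard argument for the inequality of \citet{khintchine1923}. \citet{pinelis2022} uses a related factorization of a derivative ratio, namely $e^{-t^2/2}\cosh(ta)$, to bound Gaussian measures of shifted sets. There the derivative is taken in the half-width $a$ of an interval. Here it is taken in the shift, in order to compare a random shift with a fixed one.

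\paragraph{Batch size in TTA.}
\citet{schneider2020} study how the benefit of adapting normalization statistics depends on the number of test samples. Their theoretical bounds concern a Wasserstein distance between statistics, whereas Theorem~\ref{thm:main} concerns the crossing of two classification risks.

\section{Discussion and Limitations}

The critical shift is a mean of the estimation error $|E_n|$, so it can be bounded by other means of the same error. The inequalities \eqref{eq:two} do not use the fact that $E_n$ is a sample average. That fact enters only when their right-hand sides are estimated.

The argument does depend on Gaussian class-conditional noise, which produces the factorization of the slope. For other smooth noise laws, the expansion method of Jhawar and Wang may be easier to adapt. Also, although \eqref{eq:bounds} always holds, it is a narrow interval only when $s_n$ is small compared with both $\sigma$ and $\sigma^2/\mu$. We do not revisit the general identifiability statements or the experiments of the original paper.

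\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

\paragraph{Idea.}
Subtract from $f$ the multiple of $g$ that makes $d$ a minimum.

\medskip
Put $c=f'(d)/g'(d)$. The derivative of $f-cg$ is $g'\cdot(f'/g'-c)$, which is nonpositive on $(0,d)$ and nonnegative on $(d,\infty)$. Hence $f(d)-cg(d)\le f(T)-cg(T)$ almost surely. Take expectations and cancel $cg(d)=c\,\Ebb\,g(T)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Idea.}
The sign of $R_K'$ gives the crossing, and its two factors give the two bounds.

\medskip
Dividing the data by $\sigma$ preserves both risks and divides $\mu$, $\delta$, and $s_n$ by $\sigma$. We may therefore assume $\sigma=1$. Write $E=E_n$ and $s=s_n$.

\paragraph{Step 1: differentiate once.}
By \eqref{eq:keep}, for $t>0$,
\[
R_K'(t)=\tfrac12\bigl[\varphi(t-\mu)-\varphi(t+\mu)\bigr]
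=\varphi(\mu)\,e^{-t^2/2}\sinh(\mu t)>0.
\]
So $R_K$ is strictly increasing on $[0,\infty)$ and maps $(0,\infty)$ onto a bounded open interval. Since $E$ has a density, $R_K(|E|)$ lies in that interval almost surely, and hence so does its mean $R_R(n)$. There is thus a unique $d=\delta_c(n)>0$ with $R_K(d)=\Ebb R_K(|E|)$. Because $R_K$ is even, both strict implications follow.

\paragraph{Step 2: compare $E$ with a Gaussian.}
Expand $E^{2k}$ into monomials in the independent variables $Y_i,\varepsilon_i$. The coefficients are positive, and any monomial with an odd exponent has mean zero. Each even moment of $Y_i$ equals $1$, while each even moment of a standard normal is at least $1$. Replacing the $Y_i$ by independent standard normals therefore cannot decrease $\Ebb E^{2k}$, and it turns $E$ into an $\Normal(0,s^2)$ variable. Since the power series of $\cosh$ has only even terms with positive coefficients,
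\[
\Ebb E^4\le3s^4,
\qquad
\Ebb\cosh(\mu E)\le e^{\mu^2s^2/2}.
\]

\paragraph{Step 3: cancel each factor in turn.}
The ratios
\[
\frac{(\cosh\mu t)'}{R_K'(t)}=\frac{\mu\,e^{t^2/2}}{\varphi(\mu)},
\qquad
\frac{(e^{-t^2/2})'}{R_K'(t)}=-\frac{t}{\varphi(\mu)\sinh(\mu t)}
\]
both increase on $(0,\infty)$, the second because $\sinh(x)/x$ does. Lemma~\ref{lem:compare}, with $g=R_K$ and $T=|E|$, gives the middle inequality in each of the lines
\begin{alignat*}{3}
1+\tfrac12\mu^2d^2&\;\le\;\cosh(\mu d)&&\;\le\;\Ebb\cosh(\mu E)&&\;\le\;e^{\mu^2s^2/2},\\
1-\tfrac12d^2&\;\le\;e^{-d^2/2}&&\;\le\;\Ebb\,e^{-E^2/2}&&\;\le\;1-\tfrac12s^2+\tfrac38s^4.
\end{alignat*}
The outer inequalities use Step~2 together with $\cosh x\ge1+x^2/2$ and $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$. Comparing the two ends of each line gives
\[
s^2-\tfrac34s^4\;\le\;d^2\;\le\;\frac{2}{\mu^2}\bigl(e^{\mu^2s^2/2}-1\bigr),
\]
which is \eqref{eq:bounds}. Both bounds are $s^2+O(s^4)$ as $n\to\infty$. Hence $|d-s|\le|d^2-s^2|/s=O(s^3)=O(n^{-3/2})$, which is \eqref{eq:rate}. \hfill$\square$

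\subsection{Agreement with the binomial form of the risk}
\label{app:binomial}

Let $\varepsilon'\sim\Normal(0,\sigma^2)$ be independent of the batch. By \eqref{eq:keep}, $R_K(t)=\frac12\Pbb(|t+\varepsilon'|>\mu)$. Since $E_n+\varepsilon'$ is symmetric, \eqref{eq:recenter} becomes $R_R(n)=\Pbb(E_n+\varepsilon'>\mu)$. Given that exactly $k$ batch labels are positive, $E_n+\varepsilon'$ is normal with mean $\mu(2k-n)/n$ and variance $\sigma^2(1+1/n)$. Therefore
\[
R_R(n)=2^{-n}\sum_{k=0}^n\binom nk
\Phi\!\left(\frac{\mu(2k-n)/n-\mu}{\sigma\sqrt{1+1/n}}\right),
\]
which is equation~(3) of \citet{jhawar2026}. \hfill$\square$

\end{document}
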